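# A SHORT CONVERGENCE PROOF FOR THE VARIABLE METRIC INERTIAL FORWARD-REFLECTED-BACKWARD METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Nguyen Van Dung's theorem that the variable metric inertial forward-reflected-backward method converges weakly to a zero of the sum of a maximally monotone operator and a monotone $L$-Lipschitzian operator. As in that theorem, a zero is assumed to exist, the inertial parameter satisfies $0\le\alpha<1/3$, and the metric operators are uniformly positive, bounded by $\mu$, and nonincreasing with summable relative changes. The proof rests on one quadratic identity and one comparison of consecutive metrics. It covers all stepsizes $\gamma>0$ with $2\gamma\mu L<\sqrt{(1-3\alpha)(1+\alpha)}$. This range contains the original one, $2\gamma\mu L<1-3\alpha$, and cannot be enlarged for this class of problems.

***Keywords:*** monotone inclusion, forward-reflected-backward method, variable metric, inertia, weak convergence.

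## 1. Introduction

Variational inequalities, saddle point problems and convex programs often take the form

$$\text{find } z\in\mathcal H \text{ such that } 0\in(A+B)z. \tag{1.1}$$

Here and below, $\mathcal H$ is a real Hilbert space, $A\colon\mathcal H\to2^{\mathcal H}$ is maximally monotone, $B\colon\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitzian, and (1.1) has a solution. Tseng's method [1] solves (1.1) with two evaluations of $B$ per step. One evaluation suffices in the forward-reflected-backward method of Malitsky and Tam [2],

$$x_{k+1}=J_{\gamma A}(x_k-2\gamma Bx_k+\gamma Bx_{k-1}), \tag{1.2}$$

which converges weakly when $\gamma>0$ and $2\gamma L<1$. Inertial versions are analysed in a fixed metric in [2-4]. Nguyen Van Dung [5, Theorem 3.1] proved weak convergence of an inertial version with a variable metric of the type studied by Combettes and Vũ [6].

The proof in [5], the only one of that theorem known to us, uses an energy containing the negative term $-\alpha\|x_{k-1}-z\|^2$. In the resulting estimate, the change of metric rescales only a part of the energy. A domination estimate and an auxiliary lemma on three real sequences are then needed to obtain a recursion, valid for large $k$. The limit is identified with the help of a result on pointwise convergence of operators.

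The proof below needs none of these steps. We collect inertia and reflection in a single operator, which the stepsize condition makes a strict contraction. The decrease of the energy is then read off from one identity, and a change of metric multiplies the whole energy by a factor that we bound explicitly.

## 2. Preliminaries

### 2.1. Notations

Our terminology is that of [7]. We write $\langle\cdot\mid\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $\mathcal H$, $\rightharpoonup$ for weak convergence, $J_A=(\mathrm{Id}+A)^{-1}$, and $\operatorname{zer}A=A^{-1}0$. For bounded self-adjoint operators, $U\succcurlyeq V$ means that $U-V$ is positive semidefinite. If $U\succcurlyeq0$, we put $\langle x\mid y\rangle_U=\langle Ux\mid y\rangle$ and $\|x\|_U^2=\langle Ux\mid x\rangle$.

### 2.2. Technical results

We use two textbook facts.

**(F1)** If $U\succcurlyeq V\succcurlyeq\theta\,\mathrm{Id}$ with $\theta>0$, then $V^{-1}\succcurlyeq U^{-1}$. This follows from $\langle U^{-1}x\mid x\rangle=\max_y\big(2\langle x\mid y\rangle-\langle Uy\mid y\rangle\big)$.

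**(F2)** The operator $A+B$ is maximally monotone. Consequently, if $v_n\in(A+B)y_n$, $y_n\rightharpoonup y$ and $\|v_n\|\to0$, then $0\in(A+B)y$ [7, Corollaries 20.25 and 24.4(i), Proposition 20.33].

## 3. The method and its convergence

### 3.1. The method and related works

The setting is that of [5]. Let $\gamma>0$, $\theta>0$ and $\alpha\in[0,\frac13[$. Let $(\eta_k)_{k\in\mathbb N}$ be nonnegative and summable, and let $U_k\succcurlyeq\theta\,\mathrm{Id}$ be bounded self-adjoint operators such that

$$\mu=\sup_{k\in\mathbb N}\|U_k\|<+\infty,\qquad (\forall k\in\mathbb N)\quad(1+\eta_k)U_{k+1}\succcurlyeq U_k\succcurlyeq U_{k+1}. \tag{3.1}$$

Starting from $x_{-1},x_0\in\mathcal H$, the method iterates

$$x_{k+1}=J_{\gamma U_kA}\big[(1+\alpha)x_k-\alpha x_{k-1}-\gamma U_k(2Bx_k-Bx_{k-1})\big]. \tag{3.2}$$

We abbreviate $\langle\cdot\mid\cdot\rangle_{U_k^{-1}}$ and $\|\cdot\|_{U_k^{-1}}$ to $\langle\cdot\mid\cdot\rangle_k$ and $\|\cdot\|_k$. The operator $\gamma U_kA$ is maximally monotone for $\langle\cdot\mid\cdot\rangle_k$, so (3.2) is well defined. With $D_k=U_{k+1}^{-1}-U_k^{-1}$, (F1) gives

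$$\mu^{-1}\mathrm{Id}\preccurlyeq U_k^{-1}\preccurlyeq\theta^{-1}\mathrm{Id},\qquad 0\preccurlyeq D_k\preccurlyeq\eta_kU_k^{-1}. \tag{3.3}$$

In particular, the norms $\|\cdot\|_k$ are equivalent to $\|\cdot\|$, uniformly in $k$. Our stepsize condition is

$$2\gamma\mu L<\sqrt{(1-3\alpha)(1+\alpha)},\qquad\text{equivalently}\qquad q:=\frac{2\sqrt{\alpha^2+\gamma^2\mu^2L^2}}{1-\alpha}<1. \tag{3.4}$$

For a given $z\in\operatorname{zer}(A+B)$, define

$$R_k=\frac{2}{1-\alpha}(\alpha\,\mathrm{Id}-\gamma U_kB),\qquad \Phi_k(x,y)=\|x-z\|_k^2+\langle x-z\mid R_kx-R_ky\rangle_k+\tfrac12\|x-y\|_k^2.$$

**Remark 3.1.** For $\alpha=0$ and $U_k=\mathrm{Id}$, the function $\Phi_k$ is the energy of Malitsky and Tam [2, Lemma 2.4]. The idea of merging the inertial term with $B$ appears in [2, Section 4], and the rescaling by $1-\alpha$ is used by Morin, Banert and Giselsson [3, Corollary 4.1], both in a fixed metric. What we add is that, in this form, the energy can be compared directly in consecutive metrics (Lemma 3.1(iii)), and that the monotonicity of $B$ improves the contraction constant (Lemma 3.1(i)). The passage to the limit is Opial's argument [8], adapted to variable metrics in the manner of [6], and we write it out in full.

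### 3.2. Weak convergence

The only lemma we need does not involve the iterates.

**Lemma 3.1.** *In the setting of Section 3.1, with (3.4) in force, the following hold for all $k\in\mathbb N$ and $x,y\in\mathcal H$:*

*(i)* $\|R_kx-R_ky\|_k\le q\|x-y\|_k$.

*(ii)* $\|x-z\|_k^2\le2\Phi_k(x,y)$ *and* $\|x-y\|_k^2\le4\Phi_k(x,y)$.

*(iii)* $\Phi_{k+1}(x,y)\le(1+7\eta_k)\Phi_k(x,y)$.

*Proof.* Put $u=x-z$, $d=x-y$ and $b=Bx-By$.

(i) Since $\langle d\mid b\rangle\ge0$ and $\langle U_kb\mid b\rangle\le\mu L^2\|d\|^2\le\mu^2L^2\|d\|_k^2$,

$$\|\alpha d-\gamma U_kb\|_k^2=\alpha^2\|d\|_k^2-2\alpha\gamma\langle d\mid b\rangle+\gamma^2\langle U_kb\mid b\rangle\le(\alpha^2+\gamma^2\mu^2L^2)\|d\|_k^2.$$

(ii) By (i), $\Phi_k(x,y)\ge\|u\|_k^2-\|u\|_k\|d\|_k+\frac12\|d\|_k^2\ge\max\big\{\frac12\|u\|_k^2,\frac14\|d\|_k^2\big\}$.

(iii) The term $\langle u\mid U_kb\rangle_k=\langle u\mid b\rangle$ does not depend on $k$, so it cancels in $\Phi_{k+1}-\Phi_k$. Using $\frac{2\alpha}{1-\alpha}\le1$, and then (3.3) and (ii), we get

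$$\begin{aligned}
\Phi_{k+1}(x,y)-\Phi_k(x,y)&=\|u\|_{D_k}^2+\tfrac{2\alpha}{1-\alpha}\langle u\mid d\rangle_{D_k}+\tfrac12\|d\|_{D_k}^2\\
&\le\tfrac32\|u\|_{D_k}^2+\|d\|_{D_k}^2\le7\eta_k\Phi_k(x,y).\qquad\square
\end{aligned}$$

**Theorem 3.1.** *In the setting of Section 3.1, let $(x_k)_{k\in\mathbb N}$ be generated by (3.2) with $\alpha\in[0,\frac13[$. Suppose that (3.4) holds, as is the case whenever*

$$\gamma<\frac{1-3\alpha}{2\mu L}.$$

*Then $(x_k)_{k\in\mathbb N}$ converges weakly to a solution of (1.1).*

*Proof.* Fix $z\in\operatorname{zer}(A+B)$ and put

$$d_k=x_k-x_{k-1},\qquad r_k=R_kx_k-R_kx_{k-1},\qquad E_k=\Phi_k(x_k,x_{k-1})\ge0.$$

The iteration (3.2) says that $\alpha d_k-d_{k+1}-\gamma U_k(2Bx_k-Bx_{k-1})\in\gamma U_kAx_{k+1}$. Adding $\gamma U_kBx_{k+1}$ and multiplying by $\frac2{1-\alpha}$ turns this into

$$w_k:=r_k-(R_kx_{k+1}-R_kx_k)-2d_{k+1}\in\frac{2\gamma}{1-\alpha}U_k(A+B)x_{k+1}. \tag{3.5}$$

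Substituting $x_k-z=(x_{k+1}-z)-d_{k+1}$ in $E_k$ and expanding gives the identity

$$E_k-\Phi_k(x_{k+1},x_k)=\langle x_{k+1}-z\mid w_k\rangle_k+\tfrac12\|d_{k+1}-r_k\|_k^2+\tfrac12\big(\|d_k\|_k^2-\|r_k\|_k^2\big). \tag{3.6}$$

The first term on the right is nonnegative by (3.5) and the monotonicity of $A+B$. The last is at least $\frac{1-q^2}2\|d_k\|_k^2$ by Lemma 3.1(i). Hence, by Lemma 3.1(iii),

$$E_{k+1}\le(1+7\eta_k)\Phi_k(x_{k+1},x_k)\le(1+7\eta_k)E_k-\frac{1-q^2}2\|d_k\|_k^2. \tag{3.7}$$

Thus $E_k/\prod_{j<k}(1+7\eta_j)$ is nonnegative and nonincreasing. The product converges, so $(E_k)$ converges. Now (3.7) gives $d_k\to0$, and Lemma 3.1(ii) shows that $(x_k)$ is bounded. By Lemma 3.1(i), $r_k\to0$ and $w_k\to0$, hence also $U_k^{-1}w_k\to0$. By (3.5) and (F2), every weak sequential cluster point of $(x_k)$ belongs to $\operatorname{zer}(A+B)$.

By (3.3), $\|D_k\|\le\eta_k/\theta$ is summable, so $U_k^{-1}$ converges in operator norm to some $M\succcurlyeq\mu^{-1}\mathrm{Id}$. Therefore $\|x_k-z\|_M^2=E_k+o(1)$ converges, and this holds for every $z\in\operatorname{zer}(A+B)$. If $z$ and $z'$ are two weak sequential cluster points, then

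$$\|x_k-z'\|_M^2-\|x_k-z\|_M^2=\langle2x_k-z-z'\mid z-z'\rangle_M$$

converges. Its limits along the two corresponding subsequences are $\|z-z'\|_M^2$ and $-\|z-z'\|_M^2$, so $z=z'$. The bounded sequence $(x_k)$ thus has exactly one weak sequential cluster point, and converges weakly to it. $\square$

**Remark 3.2.** Condition (3.4) cannot be relaxed. Shehu [9] showed this for $\alpha=0$ by taking $A$ and $B$ to be the same multiple of a quarter turn, and his example extends to all $\alpha\in[0,\frac13[$. Suppose that $\gamma,\mu,L>0$ violate (3.4), and choose $\ell\in\,]0,L]$ with $2\gamma\mu\ell=\sqrt{(1-3\alpha)(1+\alpha)}$. On $\mathcal H=\mathbb C\simeq\mathbb R^2$, take $U_k=\mu\,\mathrm{Id}$ and $Ax=Bx=i\ell x$. Then $R_k$ is multiplication by $\rho=2(\alpha-i\gamma\mu\ell)/(1-\alpha)$, where $|\rho|=1$ and $\rho\ne1$. The sequence $x_k=\rho^k$ does not converge, but

$$w_k=-(1+\rho)d_{k+1}=(\bar\rho-\rho)x_{k+1}=\frac{4i\gamma\mu\ell}{1-\alpha}\,x_{k+1}.$$

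So it satisfies (3.5), which is equivalent to (3.2).

## 4. Conclusions

The convergence theorem of [5] follows from the identity (3.6) and the comparison $\Phi_{k+1}\le(1+7\eta_k)\Phi_k$. The restriction on the stepsize serves only to make $R_k$ a strict contraction. Under the remaining hypotheses of [5], this yields weak convergence for $2\gamma\mu L<\sqrt{(1-3\alpha)(1+\alpha)}$, and no larger range is valid for the whole class.
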